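# Nearly Matching $n^{3/5}\epsilon^{-2}$ Bounds for Constant-Stepsize SCSG Methods with Lipschitz Hessians and Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Tong, Zhu and Bi (2021) combine the stochastically controlled stochastic gradient (SCSG) method with an SGD step that escapes saddle points under the correlated negative curvature (CNC) condition. They report a cost of $O(n\epsilon^{-2}\log(1/\epsilon))$ for sums of $n$ components with bounded, Lipschitz gradients and Lipschitz Hessians. Other analyses of SCSG and SVRG give the leading term $n^{2/3}\epsilon^{-2}$. We show that the exponent of $n$ under these assumptions is $3/5$.

Fix the problem constants, let $n$ be large, and let $\epsilon\le cn^{-2/5}$. For every constant stepsize, mini-batch size and mean epoch length, we construct a five-dimensional CNC instance on which SCSG and CNC-SCSG need $\Omega(n^{3/5}\epsilon^{-2})$ gradients before any average of their iterates is $\epsilon$-stationary. Above a stepsize of order $n^{-3/5}$ per sample, the noise of the method drives it uphill forever. Conversely, SCSG with a tail-averaged output attains the bound within a squared logarithm. For $\epsilon\le c/n$, a variant of CNC-SCSG finds the second-order stationary points of Liang et al. at the same dimension-free cost. Without the gradient bound, the first-order exponent is $7/11$, for $\epsilon\le cn^{-2/11}$.

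## 1 Introduction

We consider the minimization of an average of smooth, possibly nonconvex functions,
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x).$$
A point $x$ is $\epsilon$-first-order stationary if $\|\nabla f(x)\|\le\epsilon$. It is $(\epsilon,\epsilon_h)$-second-order stationary if, in addition, $\nabla^2f(x)\succeq-\epsilon_hI$.

The CNC-SCSG method of Liang et al. (2021) runs SCSG epochs and takes one SGD step when a snapshot has a small gradient. Its stated cost for an $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$-second-order stationary point is $O(n\epsilon^{-2}\log(1/\epsilon))$ component gradients, where $\rho$ is the Lipschitz constant of the Hessians. This shows no saving over full gradient descent, so we ask what a better tuning and a better analysis could achieve.

Two answers look plausible. One is $n^{2/3}\epsilon^{-2}$, the usual bound for methods that correct each stochastic gradient at a snapshot. The other is $n^{1/2}\epsilon^{-2}$, which recursive gradient estimators attain. Under the assumptions of Liang et al., the answer lies strictly between them.

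**Our contributions.** The following statements hold for fixed problem constants and large $n$.

- For $\epsilon\le cn^{-2/5}$, no constant choice of parameters lets SCSG or CNC-SCSG find an $\epsilon$-first-order stationary point with $o(n^{3/5}\epsilon^{-2})$ gradients (Theorem 1). The hard instance depends on the parameters. It satisfies the CNC inequality at every point and in every direction.
- In the same range, the unchanged SCSG iterates have an $\epsilon$-stationary tail average after $O(n^{3/5}\epsilon^{-2}\log^2(1/\epsilon))$ gradients (Theorem 2).
- Both bounds have the same explicit dependence on all problem constants. Without the gradient bound they give the exponent $7/11$, for $\epsilon\le cn^{-2/11}$ (Corollary 3).
- For $\epsilon\le c/n$, the second-order guarantee of Liang et al. is attainable with $O(n^{3/5}\epsilon^{-2}\log^2(1/\epsilon))$ gradients under the CNC condition (Theorem 5). The method differs from theirs in that it tests tail averages and follows the SGD step with full gradient steps.

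## 2 Related works

Three lines of work are relevant.

**Stochastic variance reduction methods.** The bound $O(n+n^{2/3}\epsilon^{-2})$ is due to Reddi et al. (2016) and Allen-Zhu and Hazan (2016) for SVRG, and to Lei et al. (2017) for SCSG. Neon2+SVRG (Allen-Zhu and Li, 2018) and Stabilized SVRG (Ge et al., 2019) assume Lipschitz Hessians but keep the term $n^{2/3}\epsilon^{-2}$. Faster methods change the update. Natasha (Allen-Zhu, 2017) adds a proximal term to exploit weak convexity, and SPIDER (Fang et al., 2018) uses a recursive estimator to reach $O(n+\sqrt n\,\epsilon^{-2})$.

**Lower bounds.** Oracle lower bounds for nonconvex finite sums were proved by Zhou and Gu (2019), by Peng et al. (2026) under individual smoothness, and by Zhou (2026) for approximate local minima. A first-order bound valid for all algorithms cannot exceed the cost of SPIDER, so such bounds cannot separate it from SCSG. Our bound is specific to one method, as are those of Drori and Shamir (2020) for SGD.

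**The effect of SGD noise.** Daneshmand et al. (2018) introduced the CNC condition and the use of an SGD step to perturb gradient descent. Our escaping procedure is theirs.

Noise can produce directed motion against a load, which is the principle of Brownian motors (Reimann, 2002). Chaudhari and Soatto (2018) observed that anisotropic SGD noise creates persistent currents. Katzenberger (1991) and Li et al. (2022) computed the drift that noise induces along a manifold of minimizers. Our hard instance uses this drift. We add a feedback loop in which the motion itself sustains the variance-reduced noise.

Our upper bound borrows three devices from Fang et al. (2019): stopping at the exit from a ball, splitting a quadratic model into convex and concave parts, and returning an average.

## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $f_I=|I|^{-1}\sum_{z\in I}f_z$. Cost is measured in calls to the incremental first-order oracle (IFO), which returns $(f_z(x),\nabla f_z(x))$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

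**Assumption 1.** Each $f_z$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\nabla f_z\|\le l$ everywhere. The initial point satisfies $f(x_0)-\inf f\le\Delta$. We allow $l=\infty$.

**Assumption 2 (CNC).** Whenever $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))<-\epsilon_h$, some unit eigenvector $v$ for $\lambda_{\min}$ satisfies $\mathbb E_z\langle v,\nabla f_z(x)\rangle^2\ge\tau>0$.

Our bounds are expressed through
$$\Lambda=\min\Big\{(n^3L^3\rho\, l)^{1/5},\ (n^7L^8\rho^2\Delta)^{1/11}\Big\},\qquad \mu=\frac{\Lambda^3}{n^2L^2},\qquad \epsilon_0=\frac{\mu^2}{\rho}.$$
We work in the range
$$n^{3/5}L\le\Lambda\le n^{2/3}L. \tag{1}$$
Rearranging the definition of $\Lambda$ gives
$$\bar l:=\frac{nL\epsilon_0}{\Lambda}=\frac{\Lambda^5}{\rho n^3L^3}=\min\Big\{l,\ L\sqrt{n\Delta/\Lambda}\Big\}. \tag{2}$$
From (1) and (2),
$$\Lambda/n\le\mu\le L,\qquad \epsilon_0\le\bar l,\qquad \epsilon_0^2\le\Delta\Lambda/n. \tag{3}$$

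## 4 The complexity of SCSG

> **Algorithm 1: SCSG$(\eta,b,m)$.** Start at $x_0$ with $t=0$. In each epoch:
> 1. Set the snapshot $\tilde x=x_t$ and compute $\nabla f(\tilde x)$.
> 2. Draw $N$ from the geometric distribution on $\{0,1,\dots\}$ with mean $m$.
> 3. Repeat $N$ times: draw a uniform subset $I\subset[n]$ of size $b$, set $x_{t+1}=x_t-\eta(\nabla f_I(x_t)-\nabla f_I(\tilde x)+\nabla f(\tilde x))$, and increase $t$.

A snapshot costs $n$ IFO calls, and an inner step costs between $b$ and $2b$. We call $h=\eta\min\{1/b,\,m/n\}$ the *stepsize per sample*.

CNC-SCSG has $m=n/b$ and coincides with Algorithm 1 until a snapshot has gradient norm at most $\epsilon$. The next theorem therefore applies to it, whatever its SGD stepsize and waiting time are.

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $n\ge13$, assume (1), and let $0<\epsilon\le c\epsilon_0$. For all $\eta>0$, $b\in[n]$ and $m>0$, there is an instance on $\mathbb R^5$ satisfying Assumption 1 such that:*

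1. *With probability at least $0.99$, $\|\nabla f\|>\epsilon$ on the convex hull of the iterates that Algorithm 1 produces in its first $c\Lambda\Delta/\epsilon^2$ IFO calls.*
2. *If $h\ge C/\Lambda$, then with probability at least $0.99$ the same holds for the convex hull of all iterates, and $f\to+\infty$ along the snapshots.*
3. *If $l<\infty$, then $\mathbb E_z\langle v,\nabla f_z(x)\rangle^2\ge l^2/40$ for every $x$ and every unit vector $v$.*

**Convergence analysis.** For an integer $\iota$ and a small absolute constant $\gamma$, set
$$b=1,\quad m=n,\quad \eta=\frac{\gamma}{\iota^2\Lambda},\quad K=\Big\lceil\frac{\iota n^2L^2}{\Lambda^2}\Big\rceil,\quad \bar x_t=\frac1K\sum_{j=t-K}^{t-1}x_j. \tag{4}$$
Whenever an epoch ends at a time $t\ge K$, we *test* $\bar x_t$ by computing $\nabla f(\bar x_t)$. Testing does not affect the iterates.

**Theorem 2.** *Suppose Assumption 1 and (1) hold, $0<\epsilon\le\epsilon_0$ and $\delta\in(0,1)$. Use (4) with $\iota=\lceil C_2\log(2nL\Delta/(\epsilon^2\delta))\rceil$, where $C_2$ is a large absolute constant. In any dimension, with probability at least $1-\delta$, a tested point is $\epsilon$-first-order stationary within $C\iota^2\Lambda\Delta/\epsilon^2$ IFO calls.*

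**Corollary 3.** *Fix $L,\rho,l,\Delta$, allow constants to depend on them, and let $n$ be large. Consider Algorithm 1 with the best constant parameters and an output in the convex hull of its iterates. Up to a factor $O(\log^2(1/\epsilon))$, its worst-case cost of finding an $\epsilon$-first-order stationary point with probability $1/2$ is*

- *$n^{3/5}\epsilon^{-2}$, if $l<\infty$ and $\epsilon\le cn^{-2/5}$;*
- *$n^{7/11}\epsilon^{-2}$, if $l=\infty$ and $\epsilon\le cn^{-2/11}$.*

Indeed, $(\Lambda,\epsilon_0)$ has order $(n^{3/5},n^{-2/5})$ in the first case and $(n^{7/11},n^{-2/11})$ in the second. Condition (1) holds for large $n$ when $\rho l\ge L^2$. If $\rho l<L^2$, apply Theorem 1 with $L$ lowered to $\sqrt{\rho l}$, and Theorem 2 with $\rho$ raised to $L^2/l$.

## 5 Escaping saddle points at the same cost

Let $l<\infty$. We alternate SCSG with an escaping procedure, as in the general framework of Liang et al. Put $\vartheta=\sqrt{\tau/2}/l$ and
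$$\epsilon'=\min\Big\{\epsilon,\frac{\vartheta^3\epsilon_h^{5/2}}{2^{10}\rho\sqrt L}\Big\},\quad r=\frac{8\epsilon'}{\vartheta\epsilon_hl},\quad f_{thres}=\frac{\vartheta^4\epsilon_h^3}{2^{14}\rho^2},\quad \mathcal K=1+\Big\lceil\frac{2L}{\epsilon_h}\log\frac{\vartheta\epsilon_h}{16\rho rl}\Big\rceil .$$
The absolute constant $c_3$ below comes from Lemma 9.

> **Algorithm 2.** Start at $x=x_0$ and repeat the following round.
> 1. Run $\mathcal E=4\iota$ epochs from $x$ with the parameters (4), testing the averages.
> 2. If $f$ has dropped by at least $c_3\eta\epsilon'^2n\mathcal E$, move $x$ to the last iterate and end the round.
> 3. Choose a tested point $y$ with $\|\nabla f(y)\|\le\epsilon'$. If there is none, report failure.
> 4. Make $\lceil\iota/\vartheta^2\rceil$ attempts. Each draws a uniform $z$ and takes $\mathcal K$ gradient descent steps of size $1/L$ from $y-r\nabla f_z(y)$.
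> 5. If an attempt ends with value at most $f(y)-f_{thres}$, move $x$ to its endpoint. Otherwise return $y$.

**Convergence analysis.** A single attempt succeeds with a probability that does not depend on the dimension.

**Lemma 4.** *Under Assumptions 1 and 2, let $\|\nabla f(y)\|\le\epsilon'$ and $\lambda_{\min}(\nabla^2f(y))<-\epsilon_h$. Then an attempt ends with value at most $f(y)-f_{thres}$ with probability at least $\vartheta^2$.*

**Theorem 5.** *Fix finite positive $L,\rho,l,\Delta,\tau$. There are $n_0,c,C$, depending only on these, with the following property. Let $n\ge n_0$, $0<\epsilon\le c/n$, $\epsilon_h=\sqrt\rho\,\epsilon^{2/5}$ and $\delta\in(0,1)$, and suppose Assumptions 1 and 2 hold. With $\iota$ and $\Lambda$ chosen as in Appendix B.5, Algorithm 2 returns an $(\epsilon,\epsilon_h)$-second-order stationary point within*
$$Cn^{3/5}\epsilon^{-2}\log^2\frac1{\epsilon\delta}$$
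*IFO calls, with probability at least $1-\delta$.*

Algorithm 2 follows Algorithm 1 until it has found an $\epsilon$-stationary average. For $\tau\le l^2/40$, Theorem 1 therefore shows that this bound is tight up to the logarithms.

## 6 Proof sketches

This section explains the exponent informally, with $b=1$, $m=n$ and unit problem constants. Complete proofs are in Appendix B.

| Quantity | Order at the threshold | Role |
|---|---|---|
| $\eta$ | $n^{-3/5}$ | stepsize |
| $\mu$ | $n^{-1/5}$ | curvature and length scale of the hard instance |
| $\epsilon_0$ | $n^{-2/5}$ | slope that the noise can climb |
| $K$ | $n^{4/5}$ | number of steps covered by one quadratic model |

**Regime with large stepsizes.** The hard instance is a valley whose ellipsoidal cross-section rotates along its length. Noise along the axis of rotation pushes the iterate along the valley.

A Lipschitz Hessian allows a valley of curvature $\mu$ to twist over a length $\mu$. On that scale it holds energy $\mu^3$. Noise of unit size supplies energy $\eta$, so we take $\mu\approx\eta^{1/3}$ and obtain a thrust $\mu^2\approx\eta^{2/3}$.

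The SCSG noise has unit size only at unit distance from the snapshot. At slopes comparable to the thrust, an epoch travels a distance $n\eta\cdot\eta^{2/3}$. The noise thus sustains itself once $\eta\gtrsim n^{-3/5}$. A separate coordinate, which drifts downhill, restarts the noise after each snapshot.

**Regime with small stepsizes.** On a linear function of slope $2\epsilon$, SCSG needs about $\Delta/(\eta\epsilon^2)$ steps to use up the gap. The two regimes together give Theorem 1.

**Proof sketch of Theorem 2.** The usual descent lemma charges about $L\eta^2\sigma^2$ per step for noise of size $\sigma$. On a quadratic, a whole window of steps costs only about $\eta\sigma^2$, because convex directions lose the energy they receive. We cut the trajectory into windows on which a quadratic model is accurate. A window that moves far pays for the largest possible noise by itself. The noise in any other window is charged to the earlier motion that produced it.

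## 7 Conclusion

Under the assumptions of Liang et al. and for small $\epsilon$, the factor $n$ in their bound can be lowered to $n^{3/5}$, up to logarithms, by a variant of their method. No constant tuning of CNC-SCSG can go lower, so SCSG is polynomially slower than SPIDER on this class.

Our upper bounds test averages, and we do not claim them for the snapshot test of the original method. Our lower bound does not cover adaptive stepsizes or restarts.

## Appendix A. Comparison of bounds

The table lists the coefficient of $\epsilon^{-2}$ for small $\epsilon$, omitting logarithms. All rows assume Lipschitz component gradients.

| Method | Further regularity | Upper bound | Lower bound proved here |
|---|---|---|---|
| CNC-SCSG (Liang et al.) | Lipschitz Hessians, bounded gradients | $n$ | $n^{3/5}$ |
| SVRG, SCSG (Reddi et al.; Lei et al.) | none | $n^{2/3}$ | |
| Neon2+SVRG, Stabilized SVRG | Lipschitz Hessians | $n^{2/3}$ | |
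| SCSG, averaged output (this paper) | Lipschitz Hessians | $n^{7/11}$ | $n^{7/11}$ |
| SCSG, averaged output (this paper) | Lipschitz Hessians, bounded gradients | $n^{3/5}$ | $n^{3/5}$ |
| SPIDER | none | $n^{1/2}$ | |

## Appendix B. Detailed proofs

### B.1 The twisted valley

Write $X=(p,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$. Let $\mathbf 1=(1,1,1)^\top$ and $\mathbf e=(0,1,\mathbf 1)$, so that $\|\mathbf e\|=2$. Define
$$J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\quad B_0=\operatorname{diag}(0,1,2),\quad M_0=\begin{pmatrix}0&\frac16&-\frac14\\ \frac16&0&\frac1{10}\\-\frac14&\frac1{10}&0\end{pmatrix}.$$
Put $B(p)=e^{pJ}B_0e^{-pJ}$, $M(p)=e^{pJ}M_0e^{-pJ}$ and $A=I+B$. The matrix $e^{pJ}$ is orthogonal and fixes $\mathbf 1$.

Both $JB_0-B_0J$ and $A(0)M_0+M_0A(0)$ are symmetric with zero diagonal. Their entries in positions $(1,2),(1,3),(2,3)$ are $(-1,2,-1)$ and $(\frac12,-1,\frac12)$, respectively. Hence, for every $p$,
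$$AM+MA=-\tfrac12B',\qquad \mathbf 1^\top M\mathbf 1=2\big(\tfrac16-\tfrac14+\tfrac1{10}\big)=\tfrac1{30}. \tag{5}$$

Let $S=\sqrt{1+\|y\|^2}$ and $q=\|y\|^2/S^2$. The valley $U$ and a test function $V$ are
$$U=S+\frac{y^\top B(p)y}{2S^2},\qquad V=p+u+\frac{y^\top M(p)y}{S^2}-\frac S{100}-C_0\Big(S+\frac1S\Big).$$
Their derivatives of orders one to three are bounded on $\mathbb R^5$. Also $U\ge U(0)$ and $V(X)-V(0)\le p+u+1$.

**Lemma 6.** *For a suitable absolute constant $C_0>0$, everywhere on $\mathbb R^5$,*
$$-\langle\nabla V,\nabla U\rangle\ge\frac q{100},\qquad \mathbf e^\top\nabla^2V\,\mathbf e\ge\frac1{30}-Cq,\qquad \partial_pV+\partial_uV\le2+Cq.$$

*Proof.* Let $V_0=p+u+y^\top My/S^2$. As $y\to0$, uniformly in $p$,
$$\langle\nabla V_0,\nabla U\rangle=\tfrac12y^\top B'y+2y^\top MAy+O(\|y\|^4)=O(\|y\|^4),$$
by (5). The left side is also bounded, so it is at most $C_0q^2$ for some $C_0$.

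Since $B\succeq0$, the function $y^\top By/S^2$ is nondecreasing along rays in $y$. Thus $\langle\nabla S,\nabla U\rangle\ge\|\nabla S\|^2=q$. As $\nabla(S+1/S)=q\nabla S$, we get
$$-\langle\nabla V,\nabla U\rangle\ge-C_0q^2+q/100+C_0q^2.$$

At $y=0$, (5) gives $\mathbf e^\top\nabla^2V\mathbf e=\frac2{30}-\frac3{100}>\frac1{30}$. This expression is even in $y$, bounded, and has bounded second derivatives. The second claim follows. The third is immediate. ∎

### B.2 SCSG climbs the valley

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$. For $D\ge0$ let $\Phi_D(s)=\int_0^s\psi(s'+D)\,ds'$. Then $\Phi_D(s)=s$ for $s\ge-D$, and $\Phi_D\ge-D-1$. Its first three derivatives are bounded independently of $D$. Put $\alpha_z=2\pi z/n$.

**Lemma 7.** *There are absolute constants $G,\omega_0\in(0,1)$ and $C_1$ with the following property. Let $n\ge3$, $0<\omega\le\omega_0$ and $h\ge C_1/(\omega n)$. Then there are $a\in[0,\sqrt{\omega n}]$ and a smooth function $F$ such that:*

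- *the derivatives of $F$ of orders one to three have norm at most $C_1$, and $F(0)-\inf F\le C_1/\omega$;*
- *$\partial_uF=G$ on the half-space $\mathcal H=\{p+u\ge-15/\omega\}$;*
- *with probability at least $0.99$, Algorithm 1 started at $0$ on the components*
$$F_z(X)=F(X)+\frac a\omega\cos(\omega\langle\mathbf e,X\rangle+\alpha_z)$$
*never leaves $\mathcal H$, and $F\to+\infty$ along its snapshots.*

*Proof.* The components average to $F$. Let $D=15/\omega$ and $\theta=3840G$. We choose $\theta$ small, then $\eta_0$ and $\omega_0$ small, and finally $C_1$ large. The constants $C$ below do not depend on $\theta,\eta,\omega\in(0,1]$.

**Case 1: $\eta\le\eta_0$.** Take
$$F=G\Phi_D(p+u)+U,\qquad a=\tfrac12\sqrt{\theta b/\eta}.$$
The first two properties are clear. Since $\eta/b\ge h\ge C_1/(\omega n)$, we have $a\le\sqrt{\omega n}$ and $b\le n/2$.

*One step.* Fix a snapshot $\tilde X$ and a current point $X\in\mathcal H$. Write $w=\langle\mathbf e,X\rangle$ and $\tilde w=\langle\mathbf e,\tilde X\rangle$. By the formula for a difference of sines, the next iterate is
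$$X^+=X-\eta\nabla F(X)+\sqrt{\eta\theta}\,\nu Z\,\mathbf e,$$
where
$$\nu=\sin\frac{\omega(w-\tilde w)}2,\qquad Z=\frac1{\sqrt b}\sum_{z\in I}\cos\Big(\frac{\omega(w+\tilde w)}2+\alpha_z\Big).$$
Here $\mathbb EZ=0$ and $\mathbb EZ^2=\frac{n-b}{2(n-1)}\in[\frac14,\frac12]$. Hoeffding's bound for bounded variables also holds for sampling without replacement (Hoeffding, 1963, Theorem 4), so $\mathbb E\exp(sZ)\le\exp(s^2/2)$ for all real $s$.

Define
$$\varphi=\omega(u-\tilde w),\qquad W=V-\frac4\omega\sin\varphi,\qquad \mathcal I=W(X^+)-W(X).$$
The first three derivatives of $W$ are bounded by an absolute constant. Taylor's theorem gives
$$\mathbb E\mathcal I\ge-\eta\langle\nabla W,\nabla F\rangle+\frac{\eta\theta}2\nu^2\,\mathbb EZ^2\;\mathbf e^\top\nabla^2W\mathbf e-C\eta^{3/2}.$$
By Lemma 6,
$$-\langle\nabla W,\nabla F\rangle\ge\frac q{100}-2G-CGq+4G\cos\varphi,\qquad \mathbf e^\top\nabla^2W\mathbf e\ge\frac1{30}-Cq-4\omega.$$
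Moreover $|\nu-\sin(\varphi/2)|^2\le\min\{4,\|y\|^2\}\le5q$, so $\nu^2\ge(1-\cos\varphi)/4-5q$. The second-order term is therefore at least
$$\frac{\eta\theta}{960}(1-\cos\varphi)-C\eta\theta(q+\omega).$$
Since $\theta/960=4G$, the cosines cancel:
$$\mathbb E\mathcal I\ge\eta\Big(2G+\frac q{100}-C\theta q-C\theta\omega-C\sqrt\eta\Big)\ge\eta G.$$

We also have $|\mathcal I|\le C\sqrt\eta(1+|Z|)$. Using $\exp(-s)\le1-s+s^2\exp|s|$, and decreasing $\omega_0$ if necessary,
$$\mathbb E\exp(-\omega\mathcal I)\le1-\omega\eta G+C\omega^2\eta\le1-\beta,\qquad \beta:=\omega\eta G/2. \tag{6}$$

*All epochs.* Let $\mathsf T$ be the first time at which the iterate is outside $\mathcal H$. Let $t_k$ be the starting time of epoch $k\ge0$, and set
$$Y_k=\exp\big(-\omega(V(X_{t_k})-V(0))\big)\,\mathbb 1\{t_k\le\mathsf T\}.$$
Imagine the inner loop of epoch $k$ continued forever, and use the function $W$ of that epoch. By (6), the process
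$$\Xi_j=\exp\big(-\omega(W(X_{t_k+j})-V(0))\big)\,\mathbb 1\{t_k+j\le\mathsf T\}$$
satisfies $\mathbb E[\Xi_{j+1}\mid\text{past}]\le(1-\beta)\Xi_j$. As $\omega|W-V|\le4$, we have $\Xi_0\le e^4Y_k$ and $Y_{k+1}\le e^4\Xi_N$.

The length $N$ is independent of the mini-batches, and $\mathbb E(1-\beta)^N=1/(1+m\beta)$. Also $m\beta\ge\omega Ghn/2\ge GC_1/2\ge2e^8$. It follows that $\mathbb EY_k\le2^{-k}$.

If the exit occurs during epoch $k$, then $\Xi_j\ge\exp(-4+\omega(D-1))\ge e^{10}$ for some $j$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-6}2^{-k}$. Hence $\mathbb P(\mathsf T<\infty)\le2e^{-6}<0.01$.

Since $\sum_k\mathbb EY_k<\infty$, we have $Y_k\to0$ almost surely. On $\{\mathsf T=\infty\}$ this forces $V\to\infty$ along the snapshots, so $p+u\to\infty$ and $F\to\infty$.

**Case 2: $\eta>\eta_0$.** Take $a=0$, so that the method is gradient descent. Let $\varkappa$ be the smallest integer multiple of $\pi/(\eta G)$ that is at least $1$. Then $\varkappa\le1+\pi/(\eta_0G)$. Set
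$$F=G\Phi_D(p+u)-\frac{3G}{\varkappa}\sin(\varkappa p).$$
The first two properties hold. By induction $p_t=2\eta Gt$ and $u_t=-\eta Gt$, because $\varkappa p_t\in2\pi\mathbb Z$. Thus $p_t+u_t=\eta Gt$, which gives the third. ∎

### B.3 Proof of Theorem 1

**Large stepsizes.** Put $\omega=\omega_0nL^2/\Lambda^2\le\omega_0$, so that $\mu\omega n=\omega_0\Lambda$. For a small absolute constant $c_0$, consider
$$f_z(x)=c_0\frac{\mu^3}{\rho^2}F_z(\rho x/\mu),\qquad x_0=0.$$
In the variable $X=\rho x/\mu$, SCSG on these components is SCSG on the $F_z$ with stepsize $c_0\mu\eta$. Lemma 7 applies to that stepsize whenever
$$h\ge\frac{C_1}{c_0\omega_0\Lambda}, \tag{7}$$
and it gives $a\le nL/\Lambda$. Consequently $\mu a\omega\le L$ and $a\omega^2\le n^3L^5/\Lambda^5\le1$. By (2) and (3), for small $c_0$,
$$\begin{aligned}
\|\nabla f_z\|&\le c_0\epsilon_0(C_1+2a)\le\bar l/2,\\
\|\nabla^2f_z\|&\le c_0\mu(C_1+4a\omega)\le L,\\
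\|\nabla^3f_z\|&\le c_0\rho(C_1+8a\omega^2)\le\rho,\\
f(0)-\inf f&\le c_0C_1\epsilon_0^2n/(\omega_0\Lambda)\le\Delta.
\end{aligned}$$
On the rescaled half-space, $\|\nabla f\|\ge c_0G\epsilon_0>\epsilon$. A half-space is convex, so claims 1 and 2 hold under (7).

**Small stepsizes.** Suppose (7) fails. Let $x_0=0$, and let every component equal
$$f(x)=\frac{2\epsilon\mu}\rho\,\Phi_D(\rho x^{(1)}/\mu),\qquad D=\frac{\rho\Delta}{4\epsilon\mu},$$
where $x^{(1)}$ is the first coordinate. Its first three derivatives are bounded by $2\epsilon$, $C\mu\epsilon/\epsilon_0$ and $C\rho\epsilon/\epsilon_0$. Its gap is at most $\Delta/2+2\epsilon\epsilon_0/\mu$. By (3), Assumption 1 holds with gradient bound $\bar l/2$ when $\epsilon\le c\epsilon_0$.

Up to time $t^*=\Delta/(8\eta\epsilon^2)$ we have $x^{(1)}_t=-2\epsilon\eta t$, and the gradient norm is $2\epsilon$ on the convex hull of the iterates.

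The number of inner steps made within $Q$ calls is at most $Q/b$. It is also at most the total length of the first $\lfloor Q/n\rfloor$ epochs. Its expectation is therefore at most $Qh/\eta$. By Markov's inequality it exceeds $t^*$ with probability at most $8Qh\epsilon^2/\Delta$. This is at most $0.01$ for $Q=c\Lambda\Delta/\epsilon^2$.

**The CNC condition.** If $l<\infty$, add $\langle k_z,x\rangle$ to $f_z$ in either construction, where
$$k_z=\frac l{2\sqrt5}(\cos2\alpha_z,\cos3\alpha_z,\dots,\cos6\alpha_z).$$
These vectors have mean zero and norm at most $l/2$. They change neither $f$ nor the SCSG iterates.

As a function of $z$, the rest of $\nabla f_z(x)$ is a combination of $1$, $\cos\alpha_z$ and $\sin\alpha_z$. For $n\ge13$, these three functions and the five cosines in $k_z$ are pairwise orthogonal, and each of the five has mean square $1/2$. Hence
$$\mathbb E_z\langle v,\nabla f_z(x)\rangle^2\ge\mathbb E_z\langle v,k_z\rangle^2=l^2/40.\qquad∎$$

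### B.4 Proof of Theorem 2

We begin with a deterministic bound for one window.

**Lemma 8.** *There is an absolute constant $c_1$ with the following property. Let $f$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and let $\eta L\le1/2$. Suppose $x_{t+1}=x_t-\eta(\nabla f(x_t)+\xi_t)$ for $0\le t<k$, with*
$$\Big\|\sum_{j=s}^{t-1}\xi_j\Big\|\le\sigma\sqrt{t-s}\qquad(0\le s<t\le k).$$
*Let $R=\max_{t\le k}\|x_t-x_0\|$ and $\iota\ge1+\log k$. If $\rho R\eta k\iota\le c_1$, then*
$$f(x_k)-f(x_0)\le-\frac{R^2}{16\eta k}+C\iota^2\eta\sigma^2.$$

*Proof.* Let $\mathcal Q$ be the second-order Taylor polynomial of $f$ at $x_0$. Let $H$ be its Hessian and $\Gamma=I-\eta H$. The vectors $\xi'_t=\xi_t+\nabla f(x_t)-\nabla\mathcal Q(x_t)$ satisfy the hypothesis with
$$\sigma'=\sigma+\rho R^2\sqrt k/2.$$
Let $P_+$ and $P_-$ project onto the nonnegative and negative eigenspaces of $H$. Define
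$$\chi_t=-\eta\sum_{j<t}\Gamma^{t-1-j}P_+\xi'_j+\eta\sum_{j=t}^{k-1}\Gamma^{t-1-j}P_-\xi'_j .$$
Then $\chi_{t+1}=\Gamma\chi_t-\eta\xi_t'$. Hence $w_t=x_t-\chi_t$ is an exact gradient descent trajectory of $\mathcal Q$.

To bound $\chi_t$, let $0\preceq A\preceq I$, and let vectors $\zeta_i$ have partial sums $S_i=\sum_{j<i}\zeta_j$ with $\|S_i\|\le\sigma'\sqrt i$. For $1\le s\le k$, summation by parts gives
$$\sum_{i<s}A^i\zeta_i=A^{s-1}S_s+\sum_{i=1}^{s-1}A^{i-1}(I-A)S_i.$$
We have $\|A^{i-1}(I-A)^\alpha\|\le Ci^{-\alpha}$ for $\alpha\in\{\frac12,1,\frac32\}$. So this sum has norm at most $C\sigma'\sqrt k$, and its image under $(I-A)^{1/2}$ has norm at most $C\sigma'\iota$.

Apply this with $A=\Gamma$ on the range of $P_+$, reading time backwards, and with $A=\Gamma^{-1}$ on the range of $P_-$. In both cases $I-A\succeq\eta|H|/2$. Therefore
$$\|\chi_t\|\le C\eta\sigma'\sqrt k,\qquad|\chi_t^\top H\chi_t|\le C\iota^2\eta\sigma'^2. \tag{8}$$

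Let $\mathcal D=\eta\sum_{t<k}\|\nabla\mathcal Q(w_t)\|^2$. The descent lemma gives $\mathcal Q(w_k)-\mathcal Q(w_0)\le-\mathcal D/2$.

Since $\nabla\mathcal Q(w_{t+1})=\Gamma\nabla\mathcal Q(w_t)$, the norm of the $P_+$ part of this gradient is nonincreasing and that of the $P_-$ part is nondecreasing. So $\|P_+\nabla\mathcal Q(w_k)\|^2$ and $\|P_-\nabla\mathcal Q(w_0)\|^2$ are both at most $\mathcal D/(\eta k)$. Also $\chi_k=P_+\chi_k$ and $\chi_0=P_-\chi_0$. For $t\in\{0,k\}$, (8) now yields
$$|\mathcal Q(x_t)-\mathcal Q(w_t)|\le C\sigma'\sqrt{\eta\mathcal D}+C\iota^2\eta\sigma'^2\le\mathcal D/8+C\iota^2\eta\sigma'^2.$$

By Cauchy–Schwarz and (8), $R^2\le2\eta k\mathcal D+C\eta^2k\sigma'^2$. Combining these bounds with $|f(x_k)-\mathcal Q(x_k)|\le\rho R^3/6$,
$$f(x_k)-f(x_0)\le-\frac{R^2}{8\eta k}+C\iota^2\eta\sigma^2+C\iota^2\eta k\rho^2R^4+\frac{\rho R^3}6.$$
For small $c_1$, the last two terms sum to at most $R^2/(16\eta k)$. ∎

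**Lemma 9.** *There are absolute constants $c_3,\gamma,C_2$ with the following property. Suppose Assumption 1 and (1) hold, $\epsilon\le\epsilon_0$, and $\iota\ge C_2\log(2nL\Delta/\epsilon^2)$ is an integer. Run $\mathcal E$ epochs with the parameters (4), where*
$$4\iota\le\mathcal E\le\mathcal E_{\max}:=\big\lceil2\Delta/(c_3\eta n\epsilon^2)\big\rceil,$$
*and let $T$ be the number of inner steps. With probability at least $1-\exp(-\iota/50)$, we have $T\le2n\mathcal E$ and one of the following holds:*

- *(i) $f(x_T)\le f(x_0)-c_3\eta\epsilon^2n\mathcal E$;*
- *(ii) a tested point is $\epsilon$-first-order stationary, and all iterates lie within $\eta\epsilon n\mathcal E$ of $x_0$.*

*Proof.* We choose $c_3$ and $\gamma$ small, and then $C_2$ large. By (3), $\mathcal E_{\max}\ge\iota^2$ and $c_3\eta\epsilon^2n\mathcal E\le4\Delta$.

Put $R_*=c_1/(2\rho\eta K\iota)$. We have $K\le n\iota$ and $K\le2\iota n^2L^2/\Lambda^2$. Substituting (2) and (4) gives
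$$\frac{\iota^5\eta^2L^2n^2}K\le\gamma^2,\qquad \frac{\iota^3\eta^2K\bar l^{\,2}}{R_*^2}\le\frac{32\gamma^4}{c_1^2},\qquad \rho\eta^2K^2\epsilon\le1. \tag{9}$$

**Step 1: three likely events.** Continue the process beyond $\mathcal E$ epochs so that it is defined at all times. Write each step as $x_{t+1}=x_t-\eta(\nabla f(x_t)+\xi_t)$, with snapshot $\tilde x_t$. The $\xi_t$ are martingale differences, and
$$\|\xi_t\|\le\sigma_t:=\max\big\{\epsilon/\iota^2,\ \min\{4l,\,2L\|x_t-\tilde x_t\|\}\big\}.$$
Call a time $t\ge K$ *good* if $\|\nabla f(\bar x_t)\|\le\epsilon$. Consider the following events.

- (E1) Each of the first $\mathcal E$ epochs has at most $n\iota$ steps, and $n\mathcal E/2\le T\le2n\mathcal E$.
- (E2) Whenever $s<t\le2n\mathcal E$ and $\sigma:=\max_{s\le j<t}\sigma_j\le4\bar l$, we have $\|\sum_{j=s}^{t-1}\xi_j\|\le2\sigma\sqrt{\iota(t-s)}$.
- (E3) If there are at least $n\mathcal E/8$ good times, an epoch ends at one of the first $\lceil n\mathcal E/8\rceil$ of them.

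By the geometric tail and Chernoff's bound, (E1) fails with probability at most $\mathcal E\exp(-\iota/2)+2\exp(-\mathcal E/36)$.

After each step the epoch ends with probability $1/(n+1)$, independently of the past. So (E3) fails with probability at most $\exp(-\mathcal E/16)$.

For (E2) we use Pinelis (1994, Theorem 3.5): a sum of $k$ martingale differences in a Hilbert space, each of norm at most $\varsigma$, has norm at least $\varsigma\sqrt{k\iota}$ with probability at most $2\exp(-\iota/2)$. Apply it to $\xi_j\mathbb 1\{\sigma_j\le\varsigma\}$, for every interval and every level $\varsigma=2^i\epsilon/\iota^2\le8\bar l$ with $i\ge0$. The number of these choices is polynomial in $\iota$ and $nL\Delta/\epsilon^2$.

For large $C_2$, the three events hold together with probability at least $1-\exp(-\iota/50)$. We assume them from now on.

**Step 2: an energy inequality.** Fix $t\le T$ and suppose that
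$$\sigma_j\le4\bar l\quad\text{and}\quad\|\nabla f(x_j)\|\le2\bar l\qquad\text{for all }j<t. \tag{10}$$
Cut $[0,t]$ into consecutive windows $[t_j,t_{j+1}]$. A window ends as soon as it has $K$ steps, or the iterate is at distance at least $R_*$ from $x_{t_j}$, or time $t$ is reached. Let $k_j$ be its length, let $R_j$ be its largest distance from $x_{t_j}$, and put
$$d_j=\frac{R_j^2}{\eta k_j}.$$
One step has length at most $6\eta\bar l\le R_*$, so $R_j\le2R_*$. With $\bar\sigma_j=\max_{t_j\le i<t_{j+1}}\sigma_i$, Lemma 8 and (E2) give
$$f(x_{t_{j+1}})-f(x_{t_j})\le-d_j/16+C\iota^3\eta\bar\sigma_j^2. \tag{11}$$

For a time interval $I$, let $d(I)$ be the sum of $d_i$ over the windows that meet $I$. These windows have total length at most $|I|+2K$. By Cauchy–Schwarz,
$$\big(\operatorname{diam}\{x_i:i\in I\cap[0,t]\}\big)^2\le4\eta(|I|+2K)\,d(I). \tag{12}$$

If $R_j\ge R_*$, then $d_j\ge R_*^2/(\eta K)$. By (9), the last term of (11) is then at most $C\gamma^4d_j$.

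Call the other windows *slow*. All of them, except possibly the final window, have length $K$, so their starting times are at least $K$ apart. For a slow window let $I_j=[t_j-n\iota,t_{j+1}]$. This interval contains the times of all snapshots used in the window. By (12),
$$\bar\sigma_j^2\le\epsilon^2/\iota^4+64L^2\eta n\iota\,d(I_j).$$
A given window meets $I_j$ for at most $4n\iota/K$ slow windows $j$. By (9), the last terms of (11) for the slow windows therefore sum to at most
$$C\eta\epsilon^2n\mathcal E/\iota+C\gamma^2\sum_jd_j.$$
Summing (11), with $\gamma$ small and $\iota$ large, we obtain
$$\frac1{32}\sum_jd_j\le f(x_0)-f(x_t)+\frac{c_3}4\eta\epsilon^2n\mathcal E. \tag{13}$$

**Step 3: hypothesis (10) holds for all $t\le T$.** This is clear if $\bar l=l$. Otherwise $\bar l^{\,2}=L^2n\Delta/\Lambda\ge L\Delta$, and we use induction on $t$. The case $t=0$ is vacuous.

Given (10), inequality (13) yields $f(x_t)\le f(x_0)+\Delta$ and $\sum_jd_j\le64\Delta$. The first bound gives
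$$\|\nabla f(x_t)\|^2\le2L(f(x_t)-\inf f)\le4\bar l^{\,2}.$$
The second, with (12), gives $L^2\|x_t-\tilde x_t\|^2\le CL^2\eta n\iota\Delta\le C\gamma\bar l^{\,2}$. Hence $\sigma_t\le4\bar l$, and (10) holds for $t+1$.

**Step 4: many times are good.** Use the windows of $[0,T]$, and suppose (i) fails. Then (13) gives
$$\sum_jd_j\le40c_3\eta\epsilon^2n\mathcal E.$$
For small $c_3$, (12) gives the distance claim in (ii). For $K\le t\le T$ define
$$e_t=\frac{d([t-K,t])}{\eta K},\qquad e'_t=\frac{d([t-K-n\iota,t])}{\eta n\iota}.$$
A window contributes to at most $3K$ of the $e_t$ and at most $4n\iota$ of the $e'_t$. Thus $\sum_t(e_t+e'_t)\le280c_3\epsilon^2n\mathcal E$. There are at least $n\mathcal E/4$ such times, so at least $n\mathcal E/8$ of them satisfy $e_t+e'_t\le2240c_3\epsilon^2$.

Summing the updates gives
$$\frac1K\sum_{j=t-K}^{t-1}\nabla f(x_j)=\frac{x_{t-K}-x_t}{\eta K}-\frac1K\sum_{j=t-K}^{t-1}\xi_j.$$
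By (12), the iterates $x_{t-K},\dots,x_t$ have squared diameter at most $12\eta^2K^2e_t$. When we expand the gradients around $\bar x_t$, the linear terms cancel. So the left side is within $6\rho\eta^2K^2e_t$ of $\nabla f(\bar x_t)$.

By (E2) and (12), the noise average has norm at most
$$2\sqrt{\iota/K}\,\big(\epsilon/\iota^2+8L\eta n\iota\sqrt{e'_t}\big)\le2\epsilon/\iota^2+16\sqrt{e'_t}.$$
Using (9),
$$\|\nabla f(\bar x_t)\|\le\sqrt{12e_t}+6e_t/\epsilon+2\epsilon/\iota^2+16\sqrt{e'_t}.$$
For small $c_3$, at least $n\mathcal E/8$ times in $[K,T]$ are therefore good. By (E3), one of them is tested. ∎

To prove Theorem 2, take $\mathcal E=\mathcal E_{\max}$. Alternative (i) would lower $f$ by at least $2\Delta$, so (ii) holds. The snapshots, tests and inner steps cost at most
$$2n\mathcal E+2T\le6n\mathcal E\le C\iota^2\Lambda\Delta/\epsilon^2$$
calls. Finally, $\exp(-\iota/50)\le\delta$ once $C_2\ge50$. ∎

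### B.5 Proofs for the escaping procedure

*Proof of Lemma 4.* Let $H=\nabla^2f(y)$ and $\lambda=-\lambda_{\min}(H)\in(\epsilon_h,L]$, and let $v$ be as in Assumption 2. Since $|\langle v,\nabla f_z(y)\rangle|\le l$, the event $|\langle v,\nabla f_z(y)\rangle|\ge\vartheta l$ has probability at least $\tau/(2l^2)=\vartheta^2$. Assume that it occurs.

Write the iterates of the attempt as $y+u_t$, with $u_0=-r\nabla f_z(y)$. Put
$$\Gamma=I-H/L,\qquad\kappa=\|\Gamma\|=1+\lambda/L,\qquad a_t=rl\kappa^t,\qquad\bar a=\frac{\vartheta\epsilon_h}{16\rho}.$$
The parameter choices give $La_0^2\le f_{thres}=\epsilon_h\vartheta^2\bar a^2/64$. In particular $a_0\le\bar a/8$.

We claim that $\|u_t-\Gamma^tu_0\|\le\vartheta a_t/4$ whenever $a_t\le\bar a$. If this holds before time $t$, then $\|u_j\|\le2a_j$ for $j<t$, and
$$\|u_t-\Gamma^tu_0\|\le\frac1L\sum_{j<t}\kappa^{t-1-j}(\epsilon'+2\rho a_j^2)\le\frac{\kappa^t\epsilon'+2\rho a_t^2}\lambda\le\frac{\vartheta a_t}4.$$
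This proves the claim by induction. At these times,
$$|\langle v,\nabla f(y+u_t)\rangle|\ge\tfrac34\lambda\vartheta a_t-\epsilon'-2\rho a_t^2\ge\tfrac12\lambda\vartheta a_t.$$

Let $t^*\le\mathcal K$ be the first time with $a_{t^*}>\bar a$. Since $\kappa^2-1\le3\lambda/L$, the first $t^*$ gradient steps lower $f$ by at least
$$\frac{\lambda^2\vartheta^2}{8L}\cdot\frac{a_{t^*}^2-a_0^2}{\kappa^2-1}\ge\frac{\lambda\vartheta^2\bar a^2}{32}\ge2f_{thres}.$$
Later steps do not raise $f$. The SGD step raised it by at most $\epsilon'a_0+La_0^2/2\le La_0^2\le f_{thres}$. ∎

*Proof of Theorem 5.* Constants may now depend on $L,\rho,l,\Delta,\tau$. Compute $\Lambda$ and $\epsilon_0$ with $\max\{\rho,L^2/l\}$ in place of $\rho$. For large $n$, condition (1) holds and $\Lambda=\Theta(n^{3/5})$. Take $\iota=\lceil C\log(1/(\epsilon\delta))\rceil$ with $C$ large. We have
$$\epsilon'=\Theta(\epsilon),\qquad f_{thres}=\Theta(\epsilon^{6/5}),\qquad\mathcal K=O(\epsilon^{-2/5}\iota).$$
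Because $\epsilon\le c/n$, Lemma 9 applies with accuracy $\epsilon'$ to every round that starts with gap at most $\Delta$.

Call such a round *regular* if the conclusion of Lemma 9 holds and, in case Step 4 is reached with $\lambda_{\min}(\nabla^2f(y))<-\epsilon_h$, some attempt succeeds. By Lemmas 4 and 9, a round is irregular with conditional probability at most $2\exp(-\iota/50)$.

A regular round that ends in Step 2 costs $O(n\mathcal E)$ calls and lowers $f$ by at least $c_3\eta\epsilon'^2n\mathcal E$.

In any other regular round, alternative (ii) holds. So $y$ exists, and $\|y-x\|\le\eta\epsilon'n\mathcal E\le n^{2/5}\epsilon'/L$. By smoothness and $n\epsilon\le c$,
$$f(y)\le f(x)+2n^{4/5}\epsilon'^2/L\le f(x)+f_{thres}/2.$$
This round costs $O(n\iota\mathcal K)$ calls. It either lowers $f$ by at least $f_{thres}/2$ or returns an $(\epsilon,\epsilon_h)$-second-order stationary point.

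As long as all rounds are regular, the gap at the start of each round is at most $\Delta$, and there are $O(\iota\epsilon^{-2})$ rounds. A union bound shows that all rounds are regular with probability at least $1-\delta$. The total cost is then
$$O\Big(\frac\Delta{\eta\epsilon'^2}+\frac{\Delta\,n\iota\mathcal K}{f_{thres}}\Big)=O\big(\iota^2(n^{3/5}\epsilon^{-2}+n\epsilon^{-8/5})\big).$$
The first term dominates because $n\epsilon\le1$. ∎
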